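\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{pr}}
\newcommand{\T}{^{\intercal}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\Qh}{\widehat{Q}}

\begin{document}
\title{A Short Proof for Group Inference in High Dimensions,\\ with a Correction for Large Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Summary}\end{center}
\begin{quotation}\small
Guo, Renaux, B\"uhlmann and Cai proposed a debiased estimator of the variance explained by a group $G$ of covariates. Their main theorem asserts a normal limit, a bound on the remaining bias, and coverage of a confidence interval. We give a short, self-contained proof in which one application of the Cauchy--Schwarz inequality replaces the analysis of the optimization problem. The first two assertions are proved for all group sizes, and the third under the original sparsity condition when $|G|=O(n)$. For larger groups the third assertion is false as stated. We prove it with the permitted sparsity divided by $(1+|G|/n)^{1/2}$ and show that this factor is needed. After a small change to the constraints, the same proof gives all three assertions for every group size under the original condition.

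\medskip\noindent\textbf{Key words:} Debiasing; Local heritability; Projection direction; Quadratic functional.
\end{quotation}

\section{Introduction}

\subsection{Motivation and Formulation}
Consider the linear model
\[
y_i=X_{i\cdot}\T\beta+\epsilon_i,\qquad i=1,\ldots,n,
\]
where $\beta\in\R^p$ has $k\ge1$ non-zero entries and $\Sigma=\E X_{i\cdot}X_{i\cdot}\T$. The contribution of a group $G\subseteq\{1,\ldots,p\}$ is measured by
\[
Q=\beta_G\T\Sigma_{G,G}\beta_G .
\]
Guo et al.\ (2021) use inference for $Q$ in hierarchical testing, in tests of interaction and in the study of local heritability. These applications rest on their Theorem 1, which is the subject of this paper. We refer throughout to the arXiv version dated 1 December 2020, and have not compared it with the journal text.

\subsection{Results and Contribution}
The central task is to show that the standard error of the estimator dominates its remaining bias. The original proof imports a two-sided estimate for the optimal value of a quadratic program. It also uses an imported concentration lemma for the quadratic error and a characteristic function calculation for the normal limit.

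Our proof never uses optimality. A single deterministic line, inequality \eqref{key}, shows that every feasible direction has large enough variance. The normal limit follows from Lyapunov's theorem for one i.i.d.\ sum, and the only bound needed on the design matrix has a three-line proof. Nothing is quoted from the debiasing literature.

The argument also brings out a factor
\[
\rho=1+|G|/n
\]
that is missing from the original coverage statement. We therefore do not prove that statement verbatim when $|G|/n\to\infty$. Proposition \ref{counter} shows that it is then false, and that the condition in Theorem \ref{main} has the right order for $n\ll|G|\le n^{2-\gamma}$, for any fixed $\gamma\in(0,1)$. Theorem \ref{repair} recovers the original claim for all groups by changing the constraints. We also correct a normalization in the hypothesis; see Remark \ref{normalization}.

\subsection{Literature Comparison}
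The estimator, its error decomposition and the use of H\"older's inequality are taken from Guo et al.\ (2021). Their variance estimate is Lemma 1 of Cai et al.\ (2021), whose lower bound follows Lemma 3.1 in the arXiv version of Javanmard and Montanari (2014) and goes through an auxiliary optimization problem. Inequality \eqref{key} is a direct form of that bound. Javanmard and Montanari had already noted that their bias bound needs only feasibility, and our feasible point in Theorem \ref{repair} follows their use of $\Sigma^{-1}$. Lemma \ref{norm} is a standard covering argument (Vershynin, 2018, Chapter 4). It replaces the concentration lemma of Cai and Guo (2020).

The lemma of Cai et al.\ (2021) concerns a loading vector that is independent of the design. Guo et al.\ (2021) apply it to $\Sh_{G,G}\bh_G$, which depends on the design even after sample splitting. This is where the factor $\rho$ is lost. We know of no earlier correction.

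\section{Methodology for Group Inference}
Vectors indexed by $G$ are padded with zeros when regarded as elements of $\R^p$. Given an initial estimator $\bh$, write
\[
\Sh=X\T X/n,\qquad \|v\|_n^2=v\T\Sh v,\qquad a=\Sh_{G,G}\bh_G,\qquad \lambda_n=C_\lambda(\log p/n)^{1/2},
\]
with a constant $C_\lambda>0$. The projection direction and the estimator of Guo et al.\ (2021) are
\begin{gather}
\uh=\arg\min\|u\|_n^2\quad\text{s.t.}\quad
\|\Sh u-a\|_\infty\le\lambda_n\|a\|_2,\quad |a\T(\Sh u-a)|\le\lambda_n\|a\|_2^2,\label{program}\\
\Qh=\|\bh_G\|_n^2+2\uh\T X\T(y-X\bh)/n.\notag
\end{gather}
Their display of the program omits the absolute values, but their proof uses the two-sided constraints, which are written out in Rakshit et al.\ (2021).

We set $\uh=0$ if \eqref{program} is infeasible. Since zero solves the program once $\lambda_n\ge1$, we work throughout with $\lambda_n\le1/2$; any constant below one would do. With $\sigma^2$ the noise variance and $\tau>0$, define
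\[
s=\|\uh\|_n,\quad \xi_i=(X_{iG}\T\beta_G)^2-Q,\quad \omega^2=\E\xi_1^2,\quad
V^0=\frac{4\sigma^2s^2+\omega^2}{n},\quad V=V^0+\frac{\tau}{n}.
\]

\section{Theoretical Justification}
Limits are taken as $n,p\to\infty$. The group, the vector $\beta$ and the law of the design may vary with $n$. The letters $c,C$ denote positive constants that may change between occurrences.

\begin{Assumption}\label{a1}
The rows of $X$ are i.i.d.\ and sub-Gaussian: $\E\exp\{(X_{1\cdot}\T v)^2/K^2\}\le2$ for a constant $K$ and all unit vectors $v$. The eigenvalues of $\Sigma$ lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$. The errors are i.i.d.\ $N(0,\sigma^2)$, with $\sigma>0$ fixed, and independent of $X$.
\end{Assumption}

\begin{Assumption}\label{a2}
Outside an event of probability at most $p^{-c}+e^{-cn}$,
\[
\|\bh-\beta\|_2^2\le Ck\log p/n,\qquad \|\bh-\beta\|_1\le Ck(\log p/n)^{1/2}.
\]
\end{Assumption}

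\begin{Assumption}\label{a3}
$\bh$ and $(X,y)$ are independent.
\end{Assumption}

These are the original assumptions, less a clause on estimating $\sigma^2$ that plays no part in the theorem.

\begin{Theorem}\label{main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\uh\T\Sh\uh$ converge in probability to a constant $s_0^2>0$. Then, whatever the group size and sparsity, $\Qh-Q=M+B$, where
\begin{equation}\label{clt}
M/(V^0)^{1/2}\overset{d}{\to}N(0,1)
\end{equation}
and, for all large $n$,
\begin{equation}\label{bias}
\pr\Big\{|B|\ge C\big(\|\Sh_{G,G}\bh_G\|_2+\|\Sigma_{G,G}\|_2\big)\frac{k\log p}{n}\Big\}\le p^{-c}+e^{-cn}.
\end{equation}
For any $\eta,\tau>0$ and $\alpha\in(0,1)$, there is $c_1>0$ such that the condition
\begin{equation}\label{sparse}
k\le c_1n^{1/2}/(\rho^{1/2}\log p)
\end{equation}
implies, with $z_{1-\alpha/2}$ the standard normal quantile,
\begin{equation}\label{cover}
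\limsup\pr\big\{|\Qh-Q|\ge(1+\eta)z_{1-\alpha/2}V^{1/2}\big\}\le\alpha .
\end{equation}
\end{Theorem}

No bound on $\|\beta_G\|_2$ is assumed, and the term $e^{-cn}$ improves on the original $\exp(-cn^{1/2})$. When $|G|=O(n)$, \eqref{sparse} is the original condition $k\le c_1n^{1/2}/\log p$. For larger groups the additional factor cannot be dropped.

\begin{Proposition}\label{counter}
Fix $C_\lambda>0$, put $p=|G|+k-1$, and suppose that
\[
\rho\to\infty,\qquad k\to\infty,\qquad \rho k\log p=o(n),\qquad \rho^{1/2}k\log p/n^{1/2}\to\infty .
\]
There are models and initial estimators satisfying Assumptions \ref{a1}--\ref{a3}, with $\uh\T\Sh\uh\overset{p}{\to}2$, for which the probability in \eqref{cover} tends to one for all $\eta,\tau,\alpha$. There are also such examples with $\uh\T\Sh\uh/n\overset{p}{\to}2$.
\end{Proposition}

For instance, take $|G|=\lceil n^{5/4}\rceil$ and $k=\lceil n^{2/5}\rceil$. Then $k=o(n^{1/2}/\log p)$, yet the coverage tends to zero. More generally, if $n\ll|G|\le n^{2-\gamma}$, the proposition applies when $k$ exceeds the bound \eqref{sparse} by any factor that diverges slowly enough. The examples have $\beta_G\ne0$, so they concern confidence intervals and not the type I error of the group test.

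\begin{Remark}\label{normalization}\normalfont
The printed hypothesis is that $\uh\T\Sh\uh/n$ has a positive limit. We read the factor $1/n$ as a misprint: it keeps the standard error from tending to zero, and it makes the theorem false even for $|G|=1$ (Section \ref{poisson}). Our proof still covers that normalization whenever $Q=O(\omega)$. This holds for centred Gaussian designs and is the group analogue of Condition (A2) of Cai and Guo (2020). One replaces $s_0$ in Step 3 by the constant multiple of $n^{1/2}$ to which $s$ is equivalent, and Lemma \ref{signal} is not needed.
\end{Remark}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Cai, T., Cai, T.~T. and Guo, Z. (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. \emph{J. R. Statist. Soc. B} 83. arXiv:1904.12891.

Cai, T.~T. and Guo, Z. (2020). Semi-supervised inference for explained variance in high-dimensional linear regression and its applications. \emph{J. R. Statist. Soc. B} 82. arXiv:1806.06179.

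Guo, Z., Renaux, C., B\"uhlmann, P. and Cai, T.~T. (2021). Group inference in high dimensions with applications to hierarchical testing. \emph{Electron. J. Statist.} 15, 6633--6676. arXiv:1909.01503.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909. arXiv:1306.3171.

Rakshit, P., Wang, Z., Cai, T.~T. and Guo, Z. (2021). SIHR: Statistical inference in high-dimensional linear and logistic regression models. arXiv:2109.03365.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\par\endgroup

\appendix
\section{Additional Methods and Theories}
The tolerance in \eqref{program} is too generous for large groups, because $\|a\|_2$ accumulates sampling noise from all $|G|$ coordinates. The scale $R=\|\bh_G\|_n$ does not. This suggests the direction
\begin{equation}\label{program2}
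\uh=\arg\min\|u\|_n^2\quad\text{s.t.}\quad
\|\Sh u-a\|_\infty\le\lambda_nR,\quad |\bh_G\T(\Sh u-a)|\le\lambda_nR^2 .
\end{equation}

\begin{Theorem}\label{repair}
With \eqref{program2} in place of \eqref{program}, Theorem \ref{main} holds for every group size with \eqref{sparse} replaced by $k\le c_1n^{1/2}/\log p$. Moreover, if $C_\lambda$ is large enough, Assumptions \ref{a1} and \ref{a3} imply that \eqref{program2} is feasible with probability tending to one.
\end{Theorem}

\section{Proofs}
Sections \ref{mainproof} and \ref{lemmas} contain the whole proof of Theorem \ref{main}. The remaining sections concern the corrections.

\subsection{Proof of Theorem \ref{main}}\label{mainproof}
Since $s\overset{p}{\to}s_0>0$, the program is infeasible with probability $o(1)$. On that event we take $B=0$ and $M=\Qh-Q$. This affects none of the assertions, so we assume feasibility below.

\medskip\noindent\emph{Step 1: decomposition.}
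Put $\delta=\beta-\bh$. From $y-X\bh=X\delta+\epsilon$ and $\|\beta_G\|_n^2=\|\bh_G\|_n^2+2a\T\delta+\|\delta_G\|_n^2$, we get $\Qh-Q=M+B$ with
\begin{equation}\label{decomp}
M=\frac{2\sigma sZ}{n^{1/2}}+\frac1n\sum_{i=1}^n\xi_i,\qquad
B=2(\Sh\uh-a)\T\delta-\|\delta_G\|_n^2 .
\end{equation}
Here $Z=(X\uh)\T\epsilon/(\sigma\|X\uh\|_2)$, with $Z=\epsilon_1/\sigma$ if $s=0$. The vector $X\uh$ is a function of $(X,\bh)$, which is independent of $\epsilon$. Hence $Z$ is exactly standard normal and independent of $(X,\bh)$.

\medskip\noindent\emph{Step 2: the remainder.}
For a subspace $L\subseteq\R^p$, let $\kappa_L=\max\{\|v\|_n:v\in L,\ \|v\|_2\le1\}$, and write $\kappa$ for $\kappa_{\R^G}$. The second constraint and the Cauchy--Schwarz inequality give
\begin{equation}\label{key}
(1-\lambda_n)\|a\|_2^2\le a\T\Sh\uh\le\|a\|_n\,s\le\kappa\|a\|_2\,s,
\qquad\text{so that}\qquad \|a\|_2\le2\kappa s .
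\end{equation}

\begin{Lemma}\label{norm}
For a fixed subspace $L$ of dimension $q$ and any $x\ge0$,
\[
\pr\{\kappa_L^2>4K^2(2+x)(1+q/n)\}\le e^{-xn}.
\]
\end{Lemma}

Apply the lemma with $x=1$ to $\R^G$ and, conditionally on $\bh$, to the span of $\delta_G$. Together with Assumption \ref{a2}, this shows that outside an event of probability $p^{-c}+e^{-cn}+2e^{-n}$,
\begin{equation}\label{good}
\kappa^2\le C\rho,\qquad \|\delta_G\|_n^2\le Ck\log p/n,\qquad \lambda_n\|\delta\|_1\le Ck\log p/n .
\end{equation}
The first constraint and H\"older's inequality then yield
\begin{equation}\label{rem}
|B|\le2\lambda_n\|a\|_2\|\delta\|_1+\|\delta_G\|_n^2\le C(\|a\|_2+1)k\log p/n .
\end{equation}
As $\|\Sigma_{G,G}\|_2\ge c_0$, this proves \eqref{bias}.

\medskip\noindent\emph{Step 3: the normal limit.}
The next lemma is trivial when $\|\beta_G\|_2$ is bounded. Its only purpose is to avoid assuming such a bound.

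\begin{Lemma}\label{signal}
Under the hypotheses of Theorem \ref{main}, $Q=O(1+\omega+k\log p/n)$.
\end{Lemma}

Let $D^2=4\sigma^2s_0^2+\omega^2$. Consider first the indices $n$ with $k\log p/n\le1+\omega$; under \eqref{sparse}, these include all large $n$. Along them $Q=O(D)$. Since $s/s_0\overset{p}{\to}1$, Slutsky's lemma lets us replace $s$ by $s_0$ in both $M$ and $V^0$. By the independence in Step 1, the resulting ratio has the law of
\[
\frac1{n^{1/2}}\sum_{i=1}^n\frac{2\sigma s_0Z_i+\xi_i}{D},
\]
where the $Z_i$ are i.i.d.\ standard normal and independent of $X$. The summands are i.i.d.\ with mean zero and variance one. Since $\E\xi_1^4\le C\|\beta_G\|_2^8\le CQ^4$, their fourth moments are bounded, and Lyapunov's theorem gives \eqref{clt}.

At any remaining indices, $Q+\omega\le Ck\log p/n$, and we redefine $M=(V^0)^{1/2}Z$, for which \eqref{clt} is exact. This changes $B$ by at most $\|\beta_G\|_n^2+Q+\omega|Z|/n^{1/2}$. By Lemma \ref{norm}, the change is at most $Ck\log p/n$ outside an event of probability $e^{-n}+2e^{-n/2}$, so \eqref{bias} still holds.

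\medskip\noindent\emph{Step 4: coverage.}
By \eqref{sparse} and \eqref{key}--\eqref{rem}, with probability tending to one,
\[
|B|\le C(\rho^{1/2}s+1)\frac{k\log p}{n}\le Cc_1\frac{s+1}{n^{1/2}}
\le Cc_1\Big(\frac1{2\sigma}+\frac1{\tau^{1/2}}\Big)V^{1/2}.
\]
Choose $c_1$ so that the last expression is at most $\eta z_{1-\alpha/2}V^{1/2}$. The probability in \eqref{cover} is then at most $\pr\{|M|\ge z_{1-\alpha/2}(V^0)^{1/2}\}+o(1)$, which tends to $\alpha$. \qed

\subsection{Proofs of Lemmas \ref{norm} and \ref{signal}}\label{lemmas}

\begin{proof}[Proof of Lemma \ref{norm}]
A maximal $1/2$-separated subset $\mathcal N$ of the unit sphere of $L$ has at most $5^q$ points, by comparing volumes, and $\kappa_L\le2\max_{v\in\mathcal N}\|v\|_n$. Independence of the rows gives $\E\exp\{n\kappa_L^2/(4K^2)\}\le5^q2^n\le e^{2(n+q)}$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{signal}]
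Otherwise $1+\omega+k\log p/n=o(Q)$ along a subsequence. Put $W=\|\Sh_{G,G}\beta_G\|_2^2/(\rho Q)$, and note that $\|\Sh_{G,G}v\|_2\le\kappa\|v\|_n$ for $v\in\R^G$. By \eqref{key} and \eqref{good},
\[
W\le\kappa^2(2s+\|\delta_G\|_n)^2/(\rho Q)\overset{p}{\to}0 .
\]
Also $W\le(\kappa^2/\rho)(\|\beta_G\|_n^2/Q)$, and both factors have bounded fourth moments by Lemma \ref{norm}. Thus $\E W^2$ is bounded, and $\E W\to0$. But $\Sh_{G,G}\beta_G$ is an average of i.i.d.\ vectors, so
\[
\rho Q\,\E W=\frac{n-1}{n}\|\Sigma_{G,G}\beta_G\|_2^2+\frac1n\sum_{j\in G}\E\{X_{1j}^2(Q+\xi_1)\}
\ge\frac{c_0Q}{2}+\frac{|G|}{n}(c_0Q-C\omega).
\]
Hence $\E W\ge c_0/2$ eventually, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{repair}}
Here and in the next section we use Bernstein's inequality in the following form (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). If $U_1,\ldots,U_n$ are i.i.d.\ and each is a product of two variables with bounded sub-Gaussian norms, then for $x>0$,
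\[
\pr\Big(\Big|\frac1n\sum_iU_i-\E U_1\Big|>x\Big)\le2\exp\{-cn\min(x,x^2)\}.
\]
Conditionally on $\bh$, it gives $\|\bh_G\|_2\le CR$ outside an event of probability $2e^{-cn}$. As $R^2=\bh_G\T a$, we then also have $R\le C\|a\|_2$.

Inequality \eqref{key} now reads $(1-\lambda_n)R^2\le\bh_G\T\Sh\uh\le Rs$. Thus $R\le2s$, with no factor $\kappa$. The bound \eqref{rem} holds with $R$ in place of $\|a\|_2$, which gives \eqref{bias}. Lemma \ref{signal} follows from $\|\beta_G\|_n\le2s+\|\delta_G\|_n$, because $\|\beta_G\|_n^2\ge Q/2$ with probability tending to one. Step 3 is unchanged, and Step 4 holds with $1$ in place of $\rho$.

For feasibility, suppose that $\bh_G\ne0$, since otherwise $u=0$ is feasible. Take $u_0=\Sigma^{-1}\E(a\mid\bh)$, so that $\|u_0\|_2\le C\|\bh_G\|_2$ and $\E(\Sh u_0-a\mid\bh)=0$. Let $w$ be a coordinate vector or $\bh_G/\|\bh_G\|_2$. For any fixed $c'>0$, Bernstein's inequality gives
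\[
\pr\big\{|w\T(\Sh u_0-a)|>c'\lambda_n\|\bh_G\|_2\ \big|\ \bh\big\}\le4p^{-cC_\lambda^2}.
\]
Choose $c'$ small enough that $c'\|\bh_G\|_2\le R$ on the event above, and take a union bound over the $p+1$ choices of $w$. \qed

\subsection{Proof of Proposition \ref{counter}}
\emph{The model.}
Let $G=\{1,\ldots,|G|\}$, $\ell=k-1$ and $\sigma=1$. Take independent vectors $x_1,g_2,\ldots,g_p\in\R^n$, where $x_1$ has i.i.d.\ uniform signs and the $g_j$ are standard Gaussian. The columns of $X$ are $x_1$ and
\[
x_j=g_j\quad(j\in G,\ j\ne1),\qquad x_j=g_j+\ell^{-1/2}x_1\quad(j\notin G).
\]
Each row is the image of an isotropic sub-Gaussian vector under a matrix $I+H$ with $\|H\|_2=1$ and $H^2=0$. So Assumption \ref{a1} holds, with eigenvalues in $[1/4,4]$. Set
\[
\bh=e_1,\qquad \beta=e_1+(\log p/n)^{1/2}\sum_{j\notin G}e_j .
\]
Assumptions \ref{a2} and \ref{a3} hold, $\delta_G=0$, and every $\xi_i$ is zero.

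Write $\langle f,g\rangle=f\T g/n$, and put $\zeta=\ell^{-1/2}\sum_{j\notin G}g_j$, $\mu=\rho^{1/2}\lambda_n$ and $t=\ell^{1/2}\mu/2$. The hypotheses imply
\[
n^{-1/2}\ll\lambda_n\ll\mu\ll t\ll1 .
\]
Since $\|a\|_2^2$ has the law of $1+\chi^2_{|G|-1}/n$, the tolerance $\lambda_n\|a\|_2$ equals $\mu\{1+o_p(1)\}$.

\medskip\noindent\emph{A feasible point.}
Choose $u$ with $Xu=x_1-(1-t)\zeta$, and let $r=\Sh u-a$. Then $\E r_j=0$ for $j\in G$, and $\E r_j=t\ell^{-1/2}=\mu/2$ for $j\notin G$. Bernstein's inequality and a union bound give $\|r\|_\infty\le\mu/2+O_p(\lambda_n)$.

Given the columns in $G$, the variable $a\T r=-(1-t)\langle Xa,\zeta\rangle$ is centred normal with variance at most $\kappa^2\|a\|_2^2/n$. By Lemma \ref{norm}, $|a\T r|/\|a\|_2=O_p\{(\rho/n)^{1/2}\}=o_p(\mu)$. So $u$ is feasible with probability tending to one, and
\begin{equation}\label{upper}
s^2\le\|u\|_n^2=2-2t+o_p(t).
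\end{equation}

\noindent\emph{The bias of the minimizer.}
Put $f=X\uh$ and $h=\langle f,x_1+\zeta\rangle=\ell^{-1/2}\sum_{j\notin G}\langle f,x_j\rangle$. The first constraint gives $\langle f,x_1\rangle=1+O_p(\mu)$ and $h=O_p(t)$. With $f_0=x_1-\zeta$, we have $\langle f,f_0\rangle=2\langle f,x_1\rangle-h$, and therefore
\[
s^2\ge2\langle f,f_0\rangle-\langle f_0,f_0\rangle=2-2h+o_p(t).
\]
Comparison with \eqref{upper} shows that $s^2\overset{p}{\to}2$ and $h\ge t-o_p(t)$. By \eqref{decomp},
\[
n^{1/2}B=2h(\ell\log p)^{1/2}\ge\{C_\lambda-o_p(1)\}\,\rho^{1/2}\ell\log p/n^{1/2}\overset{p}{\to}\infty ,
\]
whereas $n^{1/2}M=2sZ$ and $nV=4s^2+\tau$ are bounded in probability. Hence $|\Qh-Q|/V^{1/2}\overset{p}{\to}\infty$.

For the last claim, multiply $\beta_1$ and $\bh_1$ by $n^{1/2}$. This multiplies $a$, $X\uh$, $M$ and $B$ by $n^{1/2}$, and $V^{1/2}$ by at most $n^{1/2}$. \qed

\subsection{The Example in Remark \ref{normalization}}\label{poisson}
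Take $p=\lceil n^{1/3}\rceil$, $G=\{1\}$, $\sigma=1$ and $\beta=\bh=n^{1/2}e_1$. Let the entries of $X$ be independent. Those in the first column are zero with probability $1/n$ and uniform signs otherwise, and the rest are standard normal. Assumptions \ref{a1}--\ref{a3} hold, and $\E\|\Sh-I\|_F^2=O(p^2/n)\to0$.

The feasible point $\Sh^{-1}a$ gives $s^2\le n\{1+o_p(1)\}$, and \eqref{key} gives $s^2\ge(1-\lambda_n)^2n\Sh_{11}$. Thus $s^2/n\overset{p}{\to}1$ and, since $\omega^2=n-1$, $V^0\overset{p}{\to}5$. If $N$ counts the zeros in the first column, \eqref{decomp} becomes
\[
\Qh-Q=2sZ/n^{1/2}+1-N .
\]
Here $N$ is independent of $Z$ and asymptotically Poisson with mean one, so the limit has third cumulant $-1$ and is not normal. Any remainder satisfying \eqref{bias}, or its original version, is $O_p(n^{-1/2}\log p)=o_p(1)$. No decomposition can therefore satisfy both \eqref{clt} and that bound. \qed

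\end{document}
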